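# Sparse Random Projections Decoded by Shrinkage: A Short Proof of Refinable Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a collector that holds a few sparse random projections of $n$ data values and wants to do almost as well as the best $k$-term approximation in a given basis. Wang, Garofalakis and Ramchandran proved that this is possible. We give a shorter, self-contained proof under the same hypotheses. The key idea is that the projections also reveal the energy of the data, and hence the size of their own errors. The collector can therefore enclose each transform coefficient in an interval and report the point of that interval nearest to zero. Each coefficient is then analyzed alone, and the largest ones never have to be identified. The argument covers all $k$ at once, and it replaces the factor $k^2/(\epsilon^2\eta^2)$ in the original number of projections by its square root.

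**Categories and Subject Descriptors:** G.1.2, G.3
**General Terms:** Algorithms, Theory
**Keywords:** sparse random projections, soft thresholding, median of means, refinable approximation

## 1. INTRODUCTION

Suppose every node of a sensor network stores a random linear combination of a few of the network's readings. Wang, Garofalakis and Ramchandran [1] showed that if the readings are compressible and not too peaked, then a small number of these combinations determines a good approximation of all of them.

Their proof has two stages. The first estimates every transform coefficient by a median of means, as in AMS sketching [2]. The second keeps the $k$ largest estimates. These need not belong to the $k$ largest coefficients, so the proof must compare two index sets and pay for each disagreement. The later analysis of Price and Woodruff [7] is sharper, but rests on the same kind of comparison.

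We remove this comparison. The estimation error is a known fraction of the norm of the data. The squared norm is one more inner product, so it can be estimated along with the coefficients, by the same lemma. Once the error level is known, we can use Donoho's observation [8] on soft thresholding under bounded noise: shrinking an estimate toward zero is never worse than discarding it. The theorem follows by summing over coordinates. We also shorten the first stage, which becomes one orthogonal expansion and one application of Markov's inequality.

Section 2 gives the model, the theorem of [1], and the earlier work we draw on. Section 3 defines the decoder and states our results, and Section 4 interprets them for a network. Section 5 compares the argument with previous ones. All proofs are in Section 6.

## 2. PROBLEM SETUP

The data is a fixed nonzero vector $\mathbf u\in\mathbb R^n$, with $n\ge2$, that satisfies the peak-to-total energy condition

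$$\|\mathbf u\|_\infty\le M\|\mathbf u\|_2. \tag{1}$$

### 2.1 Compressible Data

Let $\boldsymbol\Psi\in\mathbb R^{n\times n}$ have orthonormal rows $\boldsymbol\psi_1,\dots,\boldsymbol\psi_n$, and let $\boldsymbol\theta=\boldsymbol\Psi\mathbf u$. Write $T_k$ for the sum of $\theta_i^2$ over all but the $k$ coefficients of largest magnitude. This is the squared error of the best $k$-term approximation.

We are given an integer $1\le k\le n$ and $\epsilon,\eta>0$ such that $T_k\le\eta\|\mathbf u\|_2^2$. The goal is to find $\hat{\mathbf u}$ with

$$\|\mathbf u-\hat{\mathbf u}\|_2^2\le(1+\epsilon)\eta\|\mathbf u\|_2^2. \tag{2}$$

If $(1+\epsilon)\eta\ge1$, then $\hat{\mathbf u}=0$ does this with no projections. We therefore assume $(1+\epsilon)\eta<1$ throughout. In particular, $\epsilon\eta<1$.

### 2.2 Random Projections

The matrix $\boldsymbol\Phi\in\mathbb R^{L\times n}$ satisfies

$$\begin{gathered}\text{the rows are independent, and the entries of each row are 4-wise independent,}\\ \mathrm E[\Phi_{ij}]=0,\qquad \mathrm E[\Phi_{ij}^2]=1,\qquad \mathrm E[\Phi_{ij}^4]=s.\end{gathered} \tag{3}$$

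The main example [3, 4] takes each of the values $\pm\sqrt s$ with probability $\frac1{2s}$, and is zero otherwise. The decoder sees $\mathbf x=\frac1{\sqrt L}\boldsymbol\Phi\mathbf u$, $\boldsymbol\Phi$ and $\boldsymbol\Psi$. It is not told $\|\mathbf u\|_2$.

Fix $\gamma>0$. The main result of [1], Theorem 2 there, is that (2) can be achieved with probability at least $1-n^{-\gamma}$ using

$$L=O\!\left((1+\gamma)(1+sM^2)\,\frac{k^2}{\epsilon^2\eta^2}\,\log n\right) \tag{4}$$

projections. The factor $1+sM^2$ combines the two cases, $sM^2$ large and $sM^2$ small, that are listed separately in [1]. Rana, Hu and Chou [9] extend the result to sparsity that varies between sensors, with the same dependence on $k$, $\epsilon$ and $\eta$.

### 2.3 Medians and Thresholds

Our ingredients have precedents, although we prove everything we use. The median-of-means estimates are those of [1, 2], and their variance is computed in [1, 4]. Our treatment of the median is a form of the exponential moment method. It is related to Catoni's use of products of quadratics [10] and to the moment bounds for medians of Larsen, Pagh and Tětek [11].

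The shrinkage rule and its coordinatewise bound, for a known noise level, come from Donoho's optimal recovery model [8]. Cutoffs proportional to the signal energy appear in streaming wavelet algorithms [5, 6]. Ndaoud and Tsybakov [12] threshold medians of means to recover a support under sub-Gaussian designs. Our contribution is to show that shrinkage, calibrated from the projections themselves, gives a direct proof of (4).

## 3. DECODING BY SHRINKAGE

The decoder has an accuracy parameter $0<\delta\le\frac12$. Let $m=\lceil(1+\gamma)\log_2n\rceil+1$, and suppose that

$$L\ \ge\ m\left\lceil\frac{16(2+sM^2)}{\delta^2}\right\rceil. \tag{5}$$

Form disjoint blocks $\mathbf B_1,\dots,\mathbf B_m$, each made of $b=\lfloor L/m\rfloor$ consecutive rows of $\boldsymbol\Phi$. The vectors $\mathbf B_l\mathbf u$ can be read from $\sqrt L\,\mathbf x$. Hence the decoder may use the data itself as an extra test vector, and we set $\boldsymbol\psi_0=\mathbf u$ and $\theta_0=\|\mathbf u\|_2^2$.

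**Shrinkage Decoder:**

- For $i=0,1,\dots,n$, let $a_i$ be the median of the $m$ numbers $\frac1b(\mathbf B_l\mathbf u)^T(\mathbf B_l\boldsymbol\psi_i)$, taking the lower median if $m$ is even.
- Let $\tau=\delta\sqrt{2a_0}$. For $i=1,\dots,n$, let $\hat\theta_i$ be the point of $[a_i-\tau,\,a_i+\tau]$ nearest to zero. Output $\hat{\mathbf u}=\boldsymbol\Psi^T\hat{\boldsymbol\theta}$.

### 3.1 Main Results

Multiplying $\mathbf u$ by a positive number multiplies the output by the same number, so it is enough to analyze data of unit norm. Lemma 1 says that all the estimates, including that of the energy, are accurate together.

**LEMMA 1.** *Assume (1), (3), (5) and $\|\mathbf u\|_2=1$. With probability at least $1-n^{-\gamma}$,*

$$|a_i-\theta_i|\le\delta\qquad\text{for all } i=0,1,\dots,n. \tag{6}$$

When (6) holds, each interval contains its true coefficient. A large coefficient is then recovered to within $3\delta$, and a small one costs no more than it would if it were dropped. This gives the main theorem.

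**THEOREM 1.** *Assume (1), (3) and (5). With probability at least $1-n^{-\gamma}$, the shrinkage decoder satisfies*

$$\|\mathbf u-\hat{\mathbf u}\|_2^2\le T_k+9k\delta^2\|\mathbf u\|_2^2\qquad\text{for all } k=1,\dots,n. \tag{7}$$

*In particular, if $T_k\le\eta\|\mathbf u\|_2^2$, then the choice $\delta=\frac13\sqrt{\epsilon\eta/k}$ achieves (2) with*

$$L=O\!\left((1+\gamma)(1+sM^2)\,\frac{k}{\epsilon\eta}\,\log n\right), \tag{8}$$

*and with every larger $L$.*

Since $k/(\epsilon\eta)>1$, the bound (8) implies (4). Thus Theorem 1 contains the theorem of [1] in full.

That theorem does not ask for an output with only $k$ terms, but the decoder in its proof produces one. For applications that need this property, we add a short analysis of the original decoder. It is not used in proving Theorem 1.

**THEOREM 2.** *Assume (1), (3), $T_k\le\eta\|\mathbf u\|_2^2$, and (5) with $\delta=\epsilon\eta/(6\sqrt k)$. Let $\mathbf w$ keep the $k$ entries of $\mathbf a=(a_1,\dots,a_n)$ of largest magnitude, and be zero elsewhere. Then $\hat{\mathbf u}=\boldsymbol\Psi^T\mathbf w$ satisfies (2) with probability at least $1-n^{-\gamma}$. The number of projections required is (4) with $k$ in place of $k^2$.*

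## 4. DISTRIBUTED DECODING

Only the collector's last step has changed, so the push-based and pull-based protocols of [1] apply as they stand. For the sparse matrix of Section 2.2, a sensor sends $O(n/s)$ packets on average. Any $L$ sensors chosen independently of $\boldsymbol\Phi$ supply rows that satisfy (3).

The collector also no longer has to choose $k$. It picks $\delta$, queries the number of sensors given by (5), and obtains (7) for whichever $k$ suits the data best. To refine the approximation, it lowers $\delta$ and queries more sensors.

## 5. COMPARISONS

The shortest earlier route we know combines the estimates of [1] with the argument of Price and Woodruff [7, Theorem 3.1], which keeps the $2k$ largest estimates. That argument is written for Count-Sketch, but it uses only a uniform bound on the errors, and it too leads to the order (8). We therefore regard the simpler proof, more than the improved rate, as the point of this paper.

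| Step | Proof in [1] | With [7] substituted | This paper |
|---|---|---|---|
| Variance | mean and second moment expanded separately, then regrouped | as in [1] | one orthogonal expansion |
| High probability | Chebyshev, Chernoff and union bounds | as in [1] | one use of Markov's inequality |
| Decoder | select the top $k$ | select the top $2k$ | shrink each estimate |
| Total error | pair missed indices with wrongly kept ones, bound each exchange, solve a quadratic | compare the largest missed coefficient with the smallest wrongly kept one, count both sets, complete a square | sum a scalar inequality |

The first two rows streamline standard steps. The structural change is in the last two, where there is no longer a random index set to control. It is possible because the errors here scale with the total energy, which the projections estimate directly. In Count-Sketch they scale with the energy of the tail, which is not an inner product available to the decoder. The price of the change is the single extra index $i=0$ in Lemma 1.

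## 6. PROOFS

PROOF **Lemma 1.** Let $\boldsymbol\phi$ be a row of $\boldsymbol\Phi$ and let $\mathbf v$ be a fixed unit vector. Then

$$(\boldsymbol\phi^T\mathbf u)(\boldsymbol\phi^T\mathbf v)-\mathbf u^T\mathbf v=\sum_ju_jv_j\,(\phi_j^2-1)+\sum_{j<h}(u_jv_h+u_hv_j)\,\phi_j\phi_h .$$

The variables $\phi_j^2-1$ and $\phi_j\phi_h$ have mean zero and are pairwise orthogonal. Indeed, any two of them involve at most four entries, and some entry occurs in just one of the two, through a factor of mean zero. So the left side has mean zero and variance

$$(s-1)\sum_ju_j^2v_j^2+\sum_{j<h}(u_jv_h+u_hv_j)^2\ \le\ sM^2+2\sum_{j\ne h}u_j^2v_h^2\ \le\ sM^2+2 .$$

The error $e_{il}=\frac1b(\mathbf B_l\mathbf u)^T(\mathbf B_l\boldsymbol\psi_i)-\theta_i$ is an average of $b$ independent terms of this form, so (5) gives $\mathrm E[e_{il}^2]\le\delta^2/16$. Since the blocks are independent,

$$Z=\sum_{i=0}^n\ \prod_{l=1}^m\left(1+\frac{16\,e_{il}^2}{\delta^2}\right)\qquad\text{satisfies}\qquad \mathrm E[Z]\le(n+1)2^m .$$

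If some median $a_i$ is more than $\delta$ from $\theta_i$, then $|e_{il}|>\delta$ for at least $m/2$ values of $l$, and so $Z\ge16^{m/2}=4^m$. By Markov's inequality, this has probability at most $(n+1)2^{-m}\le n^{-\gamma}$. $\square$

PROOF **Theorem 1.** Scale so that $\|\mathbf u\|_2=1$, and suppose that (6) holds. Then $\frac12\le a_0\le\frac32$, so $\delta\le\tau\le2\delta$. For $i\ge1$, the interval $[a_i-\tau,a_i+\tau]$ therefore contains $\theta_i$. Its point nearest to zero lies between $0$ and $\theta_i$, and all its points are within $\tau+\delta$ of $\theta_i$. Hence

$$|\hat\theta_i-\theta_i|\le\min\{|\theta_i|,\,3\delta\}.$$

Square and sum, using $3\delta$ for the $k$ largest coefficients and $|\theta_i|$ for the others. By orthonormality, this gives (7). For $\delta=\frac13\sqrt{\epsilon\eta/k}<\frac12$, the right side of (7) is at most $\eta+\epsilon\eta$, and the right side of (5) has the order (8). $\square$

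This completes the proof of the theorem of [1]. The supplement on $k$-term outputs uses the triangle inequality in the way familiar from the pruning step of greedy recovery algorithms [13, 14].

PROOF **Theorem 2.** Again take $\|\mathbf u\|_2=1$ and suppose that (6) holds. Let $\mathbf t$ be the best $k$-term approximation of $\boldsymbol\theta$, and let $S$ be the union of the supports of $\mathbf t$ and $\mathbf w$. Let $\mathbf a'$ equal $\mathbf a$ on $S$ and $\boldsymbol\theta$ elsewhere. Then $\|\mathbf a'-\boldsymbol\theta\|_2\le\delta\sqrt{2k}\le\epsilon\eta/2$.

As $\mathbf w$ is a nearest $k$-term vector to $\mathbf a$, we have $\|\mathbf w-\mathbf a\|_2\le\|\mathbf t-\mathbf a\|_2$. Both $\mathbf w$ and $\mathbf t$ vanish off $S$, so this remains true with $\mathbf a'$ in place of $\mathbf a$. Therefore

$$\|\mathbf w-\boldsymbol\theta\|_2\le\|\mathbf t-\mathbf a'\|_2+\|\mathbf a'-\boldsymbol\theta\|_2\le\|\mathbf t-\boldsymbol\theta\|_2+2\|\mathbf a'-\boldsymbol\theta\|_2\le\sqrt\eta+2\delta\sqrt{2k}.$$

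Finally, since $(1+\epsilon)\eta<1$,

$$2\delta\sqrt{2k}=\frac{\sqrt2}{3}\,\epsilon\eta\le\frac{\epsilon\eta}{2}\le\frac{\epsilon\eta}{\sqrt{(1+\epsilon)\eta}+\sqrt\eta}=\sqrt{(1+\epsilon)\eta}-\sqrt\eta ,$$

which proves (2). Substituting $\delta$ into (5) gives the number of projections. $\square$

## 7. CONCLUSIONS AND FUTURE WORK

We have proved the approximation theorem for sparse random projections from an orthogonal expansion, Markov's inequality, and a fact about intervals on the line. Estimating the energy together with the coefficients removes the need to locate the large ones, and one output then competes with every $k$-term approximation. We have not addressed lower bounds. It would be interesting to determine the best joint dependence on $sM^2$ and $\eta$ for matrices that satisfy only (3).
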